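\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[british]{babel}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amsfonts,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{alemma}{Lemma}
\renewcommand{\thealemma}{A.\arabic{alemma}}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathsf{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title{The exact range of orders for which R\'enyi entropy of the Poisson distribution is concave in intensity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
R\'enyi entropy of the Poisson distribution is known to increase with intensity for every order $\alpha>0$. We find all orders for which it is also concave. There is a constant $\alpha_*\in(7.28,\,7.29)$ such that the entropy is strictly concave on $(0,+\infty)$ for $0<\alpha\le\alpha_*$ and is not concave for any $\alpha>\alpha_*$. Earlier results give concavity for $0<\alpha\le1$ and $\alpha=2$. The proof rests on a variance bound for distributions whose weights are powers of binomial coefficients. We also show that, among the orders $\alpha>1$, Tsallis entropy of the Poisson distribution has a completely monotone derivative exactly when $\alpha\le2$.

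\textbf{Keywords:} R\'enyi entropy, Tsallis entropy, Poisson distribution, concavity, complete monotonicity, Conway--Maxwell--Poisson distribution.
\end{abstract}

\section{Introduction}

Counts of photons, of requests to a server or of insurance claims are commonly modelled by the Poisson distribution, with intensity $\lambda$ proportional to the observation time. A longer observation gives a less predictable count. One also expects each additional unit of time to add less uncertainty than the previous one, that is, one expects entropy to be concave in $\lambda$. For R\'enyi entropy the first property holds for all orders. The second turns out to hold only up to a critical order, which lies between $7.28$ and $7.29$.

Let us recall what is known. The entropies in question go back to Shannon \cite{shan} and R\'enyi \cite{renyi}. Braiman, Malyarenko, Mishura and Rudyk \cite{bmmr} proved that Shannon entropy of the Poisson distribution is increasing and concave in $\lambda$. Their main theorem shows that R\'enyi entropy of every order $\alpha$ is strictly increasing. Monotonicity was extended to Tsallis and Sharma--Mittal entropies in \cite{fmmr}. The derivative of Shannon entropy is even completely monotone, see \cite{aly}. So is the sum of squared Poisson probabilities, by a theorem of Abel, Gawronski and Neuschel \cite{agn}, from which Ra\c{s}a \cite{rasa} deduced concavity of R\'enyi entropy of order $2$.

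A related line of work concerns sums of independent Bernoulli variables. Hillion and Johnson \cite{hj} proved that their Shannon entropy is jointly concave in the parameters, and Wang \cite{wang} recently showed that the same holds for R\'enyi and Tsallis entropies precisely when $\alpha\le1$. In the Poisson limit this gives concavity in $\lambda$ for $0<\alpha<1$. The counterexample of \cite{wang} for $\alpha>1$ moves two parameters in opposite directions and does not apply to the Poisson family. We know of no earlier proof of concavity on $(0,+\infty)$ for an order $\alpha>1$ other than $2$.

Our aim is to settle the question for all orders. In Section~2 we extend the Poisson case of the theorem of \cite{agn} from $\alpha=2$ to $1<\alpha\le2$ and show that it fails for $\alpha>2$. Section~3 contains the main result, Theorem~\ref{main}: R\'enyi entropy is concave in $\lambda$ if and only if $\alpha\le\alpha_*$. Section~4 derives some inequalities with the same sharp range, and Section~5 gives a numerical illustration. Standard tools and the evaluations at $\alpha=7.28$ and $\alpha=7.29$ are collected in the Appendix. Every numerical value used in the proofs can be checked with a pocket calculator.

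\section{Complete monotonicity and Tsallis entropy of the Poisson distribution as a function of intensity $\lambda$}

Let $p_k(\lambda)=e^{-\lambda}\lambda^k/k!$, $k\ge0$. As in \cite{bmmr}, put
\[
\psi(\alpha,\lambda)=\sum_{k=0}^\infty p_k^\alpha(\lambda)=e^{-\alpha\lambda}L_\alpha(\lambda^\alpha),
\qquad\text{where}\quad L_\alpha(z)=\sum_{k=0}^\infty\frac{z^k}{(k!)^\alpha}.
\]
Here $L_\alpha$ is the Le Roy function. Its series converges locally uniformly for complex $z$ and $\operatorname{Re}\alpha>0$, which justifies all termwise differentiations below. Tsallis entropy of the Poisson distribution is
\[
H_T^\alpha(\lambda)=\frac{1-\psi(\alpha,\lambda)}{\alpha-1},\qquad\alpha\ne1 .
\]
A function $f$ on $(0,+\infty)$ is completely monotone if $(-1)^nf^{(n)}\ge0$ for all $n\ge0$. By Bernstein's theorem \cite{ssv}, this means that $f$ is the Laplace transform of a positive measure on $[0,+\infty)$. For $\alpha>1$ the function $\psi(\alpha,\cdot)$ decreases \cite[Theorem~2]{bmmr}. The next statement tells when all its derivatives alternate in sign.

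\begin{theorem}\label{cm}
Let $\alpha>1$. The function $\psi(\alpha,\cdot)$, or equivalently the derivative of $H_T^\alpha$, is completely monotone on $(0,+\infty)$ if and only if $\alpha\le2$.
\end{theorem}

\begin{proof}
Let $1<\alpha\le2$. By Lemma~\ref{gamma}, there is a random variable $U\in(0,1]$ such that $\E(\alpha U)^{\alpha k}=\Gamma(1+\alpha k)/(k!)^\alpha$ for all $k\ge0$. By Lemma~\ref{ml}, the function
\[
\varphi(x)=e^{-x}\sum_{k=0}^\infty\frac{x^{\alpha k}}{\Gamma(1+\alpha k)}
\]
is completely monotone. Taking expectations term by term, we find
\[
\psi(\alpha,\lambda)=\E\bigl[e^{-\alpha\lambda(1-U)}\varphi(\alpha\lambda U)\bigr].
\]
For each value of $U$ the expression in brackets is the Laplace transform of a positive measure on $[0,+\infty)$. Hence so is its expectation.

Let $\alpha>2$. Then $\psi$, $\psi'_\lambda$ and $\psi''_{\lambda\lambda}$ tend to $1$, $-\alpha$ and $\alpha^2$ as $\lambda\downarrow0$. If $\psi(\alpha,\cdot)$ were completely monotone, its representing measure would have mass $1$, mean $\alpha$ and variance $0$. This would give $\psi(\alpha,\lambda)=e^{-\alpha\lambda}$, which is false.
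\end{proof}

\section{Concavity of R\'enyi entropy of the Poisson distribution as a function of intensity $\lambda$}

R\'enyi entropy of the Poisson distribution is
\[
H_R^\alpha(\lambda)=\frac{\log\psi(\alpha,\lambda)}{1-\alpha},\qquad\alpha>0,\ \alpha\ne1,
\]
and $H_R^1$ stands for Shannon entropy. For $\alpha>1$, concavity of $H_R^\alpha$ means log-convexity of $\psi(\alpha,\cdot)$. This follows from complete monotonicity when $\alpha\le2$, but Theorem~\ref{cm} shows that larger orders need another method.

Let $\eta$ have the Conway--Maxwell--Poisson distribution (see \cite{dg,shmueli})
\begin{equation}\label{cmp}
P\{\eta=k\}=\frac{z^k}{(k!)^\alpha L_\alpha(z)},\quad k\ge0,\qquad z=\lambda^\alpha .
\end{equation}
Differentiation gives
\begin{equation}\label{der}
(H_R^\alpha)'(\lambda)=\frac{\alpha}{\alpha-1}\Bigl(1-\frac{\E\eta}{\lambda}\Bigr),\qquad
(H_R^\alpha)''(\lambda)=-\frac{\alpha}{\alpha-1}\cdot\frac{\alpha\Var\eta-\E\eta}{\lambda^2}.
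\end{equation}
Since $\E\eta^\alpha=\lambda^\alpha$, the first formula and Jensen's inequality recover the monotonicity proved in \cite{bmmr}. To study the second formula, put
\[
D(\alpha,z)=L_\alpha^2(z)\,(\alpha\Var\eta-\E\eta).
\]
Then $H_R^\alpha$ is concave if and only if $(\alpha-1)D(\alpha,z)\ge0$ for all $z>0$. Writing the mean and the variance through two independent copies of $\eta$, we get
\begin{equation}\label{dn}
D(\alpha,z)=\sum_{n=1}^\infty d_nz^n,\qquad
d_n=d_n(\alpha)=\frac12\sum_{j+k=n}\frac{\alpha(j-k)^2-n}{(j!\,k!)^\alpha}.
\end{equation}

Let $Y_n$ take values in $\Lambda_n=\{-n,-n+2,\dots,n\}$ with probabilities $W(x)$ proportional to $\binom{n}{(n+x)/2}^\alpha$. By \eqref{dn},
\begin{equation}\label{sign}
d_n\ \text{ has the sign of }\ \alpha\E Y_n^2-n .
\end{equation}
The function $W$ is even and satisfies
\begin{equation}\label{rec}
(n+x+2)^\alpha W(x+2)=(n-x)^\alpha W(x),\qquad x\in\Lambda_n,\ x<n.
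\end{equation}
We shall sum such recurrences against test functions, as is usual in Stein's method; see \cite{dg} for its use with these distributions.

The plan is as follows. For $\alpha\le3$ all the coefficients $d_n$ have the required sign. For $3\le\alpha\le7.3$ only $d_2$, $d_4$ and $d_6$ can be negative, and the last two are absorbed by their neighbours. This confines any failure of concavity to a bounded region, in which a suitably rescaled $D$ decreases in $\alpha$.

\begin{lemma}\label{small}
Let $n\ge1$. Then $d_n<0$ for $0<\alpha<1$, and $d_n>0$ for $1<\alpha\le3$.
\end{lemma}

\begin{proof}
Multiply \eqref{rec} by $x+1$ and sum over $x$. This gives
\[
\E(Y_n-1)(n+Y_n)^\alpha=\E(Y_n+1)(n-Y_n)^\alpha .
\]
Put $\tau=|Y_n|/n$, $A(t)=(1+t)^\alpha-(1-t)^\alpha$ and $B(t)=(1+t)^\alpha+(1-t)^\alpha$. The identity becomes
\begin{equation}\label{AB}
n\,\E[\tau A(\tau)]=\E B(\tau).
\end{equation}
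By \eqref{sign}, we have to compare $\alpha n\E\tau^2$ with $1$.

If $0<\alpha<1$, then $x^\alpha$ is strictly concave and $x^{\alpha-1}$ is convex. Hence $B(t)<2$ and $A(t)\ge2\alpha t$ on $(0,1]$, and \eqref{AB} gives $\alpha n\E\tau^2<1$. If $1<\alpha\le2$, all three inequalities are reversed.

Let $2<\alpha\le3$. For $k\ge3$ we have $(-1)^{k-1}\binom\alpha k\ge0$. Therefore the binomial series gives, on $[0,1]$,
\[
A(t)\le2\alpha t+(2^\alpha-2\alpha)t^3,\qquad B(t)\ge2+(2^\alpha-2)t^2 .
\]
The weights $b(x)=2^{-n}\binom n{(n+x)/2}$ have second moment $n$ and fourth moment $3n^2-2n$, and $W/b$ is non-increasing in $|x|$. Lemma~\ref{cheb}, applied to the weights $x^2b(x)$, yields $\E Y_n^4\le(3n-2)\E Y_n^2$. Thus $n\E\tau^4<3\E\tau^2$. Since $2^\alpha>2\alpha$, it follows from \eqref{AB} that
\[
2\alpha n\E\tau^2>2+\bigl(2^\alpha-2-3(2^\alpha-2\alpha)\bigr)\E\tau^2
=2+2(3\alpha-1-2^\alpha)\E\tau^2 .
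\]
The concave function $3\alpha-1-2^\alpha$ vanishes at $1$ and $3$, so the right-hand side is at least $2$.
\end{proof}

For larger orders we compare $Y_n$ with a distribution of the same kind that has exponent $3$ and a real number $m$ in place of $n$. Its moments satisfy linear identities with explicit boundary terms.

\begin{lemma}\label{large}
If $3\le\alpha\le15/2$ and $n+1\ge4\alpha/3$, then $d_n>0$.
\end{lemma}

\begin{proof}
Put $m=3(n+1)/\alpha-1$, so that $3\le m\le n$. Let $x_0$ be the smallest point of $\Lambda_n$ with $x_0\ge m$, and let $\delta=x_0-m\in[0,2)$. Define a probability mass function $V$ on $\Lambda_n$ by $V(x)=0$ for $|x|>x_0$ and
\begin{equation}\label{recV}
(m+x+2)^3V(x+2)=(m-x)^3V(x),\qquad-x_0\le x\le x_0-2 .
\end{equation}
It is even, and positive for $|x|\le x_0$. Let $Z$ have this distribution.

The function $\artanh$ is convex on $[0,1)$ and vanishes at $0$, and $3/\alpha\le1$. Hence for $0\le x\le x_0-2$
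\[
\frac{W(x+2)}{W(x)}=\exp\Bigl(-2\alpha\artanh\frac{x+1}{n+1}\Bigr)
\ge\exp\Bigl(-6\artanh\frac{x+1}{m+1}\Bigr)=\frac{V(x+2)}{V(x)} .
\]
So $V/W$ is non-increasing in $|x|$, and Lemma~\ref{cheb} gives $\E Y_n^2\ge\E Z^2$.

Let $q$ be an odd polynomial. Multiplying \eqref{recV} by $q(x+1)$, summing, and adding the two terms at $\pm x_0$, we obtain
\[
\tfrac12\E\bigl[q(Z-1)(m+Z)^3-q(Z+1)(m-Z)^3\bigr]=q(x_0+1)\,\delta^3V(x_0).
\]
For $q(x)=x$ and $q(x)=x^3-x$ this gives, respectively,
\begin{align}
\E Z^4+3m(m-1)\E Z^2&\ge m^3,\label{id1}\\
\E[Z^2h(Z^2)]&=x_0(x_0+1)(x_0+2)\,\delta^3V(x_0),\label{id2}
\end{align}
where $h(u)=u^2+(3m^2-9m+2)u-3m^2(m-2)$.

Put $a=m+\frac32$. Since $x_0\ge3$, we have
\[
x_0^2-a=x_0^2-x_0-\tfrac32+\delta\ge\tfrac32x_0+\delta,
\]
whence $(x_0^2-a)^2\ge6x_0\delta$. Keeping only the points $\pm x_0$, we get
\[
\E[Z^2(Z^2-a)^2]\ge12x_0^3\,\delta V(x_0).
\]
On the other hand, $(x_0+1)(x_0+2)\le\frac{20}9x_0^2$ and $\delta^2<4$, so the right-hand side of \eqref{id2} is at most $\frac{80}9x_0^3\,\delta V(x_0)$. As $h(u)=h(a)+h'(a)(u-a)+(u-a)^2$, it follows that
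\[
h(a)\E Z^2+h'(a)\bigl(\E Z^4-a\E Z^2\bigr)\le0 .
\]
Both $h(a)=\frac52m^2-\frac{17}2m+\frac{21}4$ and $h'(a)=3m^2-7m+5$ are positive for $m\ge3$. Hence $\E Z^4<a\E Z^2$, and \eqref{id1} yields
\[
\E Z^2>\frac{m^3}{3m^2-2m+\frac32}\ge\frac m3+\frac15 ,
\]
the last inequality being equivalent to $(m-3)(m+\frac32)\ge0$. Finally,
\[
\alpha\E Y_n^2>\alpha\Bigl(\frac m3+\frac15\Bigr)=n+1-\frac{2\alpha}{15}\ge n .\qedhere
\]
\end{proof}

We turn to the first coefficients. By \eqref{dn},
\begin{equation}\label{first}
\begin{gathered}
d_1=\alpha-1,\qquad d_2=\frac{4\alpha-2}{2^\alpha}-1,\qquad d_3=\frac{\alpha-3}{2^\alpha}+\frac{9\alpha-3}{6^\alpha},\\
d_4=-\frac2{4^\alpha}+\frac{4\alpha-4}{6^\alpha}+\frac{16\alpha-4}{24^\alpha},\qquad
d_5=\frac{\alpha-5}{12^\alpha}+\frac{9\alpha-5}{24^\alpha}+\frac{25\alpha-5}{120^\alpha}.
\end{gathered}
\end{equation}
Dropping positive terms, we also have for $\alpha\ge3$
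\[
d_6>-\frac3{36^\alpha}+\frac{4\alpha-6}{48^\alpha},\qquad
d_7>\frac{\alpha-7}{144^\alpha}+\frac{9\alpha-7}{240^\alpha},\qquad
d_8>-\frac4{576^\alpha}+\frac{4\alpha-8}{720^\alpha}.
\]

\begin{lemma}\label{tail}
For $3\le\alpha\le7.3$ and $z>0$,
\[
\sum_{n\ge5}d_nz^n>0\qquad\text{and}\qquad\frac14d_3z^3+\sum_{n\ge4}d_nz^n>0 .
\]
\end{lemma}

\begin{proof}
We use the following properties of $(\alpha-b)e^{-c\alpha}$ with $c>0$. It decreases where $c(\alpha-b)\ge1$, it is concave where $c(\alpha-b)\le2$, and it is convex where $c(\alpha-b)\ge2$.

Let $3\le\alpha\le5$. We claim that $d_n>0$ for all $n\ge3$. This is clear for $n=3$. Lemma~\ref{large} covers $n\ge6$, as well as $n=4$ for $\alpha\le3.75$ and $n=5$ for $\alpha\le4.5$. On $[3.75,5]$ the function $(4\alpha-4)(2/3)^\alpha$ decreases to $512/243>2$, so $d_4>0$. On $[4.5,5]$ the function $(9\alpha-5)2^{-\alpha}$ decreases to $5/4>5-\alpha$, so $d_5>0$.

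Let $5\le\alpha\le7.3$. Lemma~\ref{large} gives $d_n>0$ for $n\ge9$, and $d_8>0$ for $\alpha\le6.75$. On $[6.75,7.3]$ the function $(4\alpha-8)(4/5)^\alpha$ decreases to $4.15\ldots>4$, so $d_8>0$ there too. Next,
\begin{equation}\label{odd}
d_3\ge\frac{\alpha-3}{2^\alpha},\qquad d_5\ge\frac{\alpha-4.7}{12^\alpha},\qquad d_7\ge\frac{0.9}{144^\alpha}.
\end{equation}
The second bound holds because $(9\alpha-5)2^{-\alpha}$ decreases to $0.38\ldots$ on $[5,7.3]$. The third holds because $\alpha-7+(9\alpha-7)(3/5)^\alpha$ is convex for $\alpha\ge5$ and has value $0.95\ldots$ and derivative $0.19\ldots$ at $\alpha=5$.

Further, $-d_4\le24^{-\alpha/2}f_4(\alpha)$ and $-d_6\le1728^{-\alpha/2}f_6(\alpha)$, where
\begin{align*}
f_4(\alpha)&=2(3/2)^{\alpha/2}-(4\alpha-4)(2/3)^{\alpha/2},\\
f_6(\alpha)&=3(4/3)^{\alpha/2}-(4\alpha-6)(3/4)^{\alpha/2}.
\end{align*}
On $[5,7.3]$ we have
\begin{equation}\label{f46}
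f_4(\alpha)<\sqrt{0.9(\alpha-3)(\alpha-4.7)},\qquad f_6(\alpha)<0.6\sqrt{\alpha-4.7}.
\end{equation}
Indeed, the left-hand sides are convex and the right-hand sides are concave, so only the endpoints need checking. At $\alpha=5$ both left-hand sides are negative. At $\alpha=7.3$ the inequalities read $3.04\ldots<3.17\ldots$ and $0.45\ldots<0.96\ldots$

By \eqref{odd}, \eqref{f46} and the inequality of arithmetic and geometric means,
\[
\tfrac14d_3z^3+d_4z^4+\tfrac9{10}d_5z^5>0,\qquad\tfrac1{10}d_5z^5+d_6z^6+d_7z^7>0 .
\]
Both assertions follow.
\end{proof}

From now on we write $z=2^{\alpha/2}y$. In this scale $P\{\eta=2\}/P\{\eta=0\}=y^2$ for every $\alpha$.

\begin{lemma}\label{mono}
For each $y\in(0,5/2]$ the function $\Phi(\alpha,y)=2^{1-\alpha}D(\alpha,2^{\alpha/2}y)$ strictly decreases in $\alpha$ on $[6,+\infty)$.
\end{lemma}

\begin{proof}
Put $\ell=\frac12\log2=0.3465\ldots$, $\ell_k=\log k!-(k-1)\ell$ and $v_k=e^{-\alpha\ell_k}y^k$. Then $\ell_0=\ell_2=\ell$, $\ell_1=0$, $\ell_3=\log3$, and $\ell_k$ increases for $k\ge1$. By \eqref{dn},
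\[
\Phi=\sum_{j,k\ge0}\bigl(\alpha(j-k)^2-j-k\bigr)v_jv_k,\qquad\Phi'_\alpha=\sum_{j,k\ge0}T_{jk},
\]
where
\[
T_{jk}=\Bigl((j-k)^2-(\ell_j+\ell_k)\bigl(\alpha(j-k)^2-j-k\bigr)\Bigr)v_jv_k .
\]

Consider first the terms with $\min(j,k)\le1$. We have $T_{00}=T_{11}=0$. If $j\ne k$, then $j+k\le3(j-k)^2$ and $\ell_j+\ell_k\ge\ell$, so $T_{jk}\le0$ because $(\alpha-3)\ell>1$. Moreover, $v_1/v_2=2^{\alpha/2}/y\ge3.2$. Therefore these terms sum to at most
\[
2T_{01}+2T_{02}\le2(1-5\ell)v_0v_1+2(4-44\ell)v_0v_2<-27v_0v_2 .
\]

Now let $j,k\ge2$ and put $s_k=k\ell_kv_k$. Since $\alpha(\ell_j+\ell_k)\ge1$, $j+k\le jk$ and $\ell_j+\ell_k\le2\ell_j\ell_k/\ell$,
\[
T_{jk}\le(j+k)(\ell_j+\ell_k)v_jv_k\le\frac2\ell\,s_js_k .
\]
We have $v_{k+1}/v_k=y\bigl(\sqrt2/(k+1)\bigr)^\alpha$. Also $\ell_{k+1}\le2\ell_k$ for $k\ge3$, since this is equivalent to $k!\ge2^{k/2-1}(k+1)$. Hence
\[
\frac{s_3}{s_2}\le\frac{3\log3}{\log2}\cdot\frac52\cdot\frac8{729}<\frac17,\qquad
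\frac{s_{k+1}}{s_k}\le\frac83\cdot\frac52\cdot\frac1{512}<\frac17\quad(k\ge3).
\]
So $\sum_{k\ge2}s_k\le\frac76s_2=\frac73\ell v_2$. As $v_2=y^2v_0$, we conclude that
\[
\sum_{j,k\ge2}T_{jk}\le\frac{98}9\,\ell y^2v_0v_2<24v_0v_2 .
\]
Thus $\Phi'_\alpha<-3v_0v_2<0$.
\end{proof}

\begin{theorem}\label{main}
There is a number $\alpha_*$, $7.28<\alpha_*<7.29$, with the following properties.
\begin{enumerate}
\item[1)] For $0<\alpha\le\alpha_*$ the entropy $H_R^\alpha(\lambda)$ is strictly concave in $\lambda\in(0,+\infty)$. If $\alpha<\alpha_*$, then $(H_R^\alpha)''(\lambda)<0$ for all $\lambda>0$.
\item[2)] For every $\alpha>\alpha_*$ there is $\lambda\in(1,2)$ with $(H_R^\alpha)''(\lambda)>0$, so $H_R^\alpha$ is not concave.
\end{enumerate}
\end{theorem}

\begin{proof}
For $\alpha=1$ the second derivative is negative, see the proof of \cite[Theorem~1]{bmmr}. For the other $\alpha\in(0,3]$ it is negative by \eqref{der} and Lemma~\ref{small}.

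For $\alpha\ge3$ put
\begin{equation}\label{G}
G(\alpha,y)=\frac{D(\alpha,2^{\alpha/2}y)}{2^{\alpha/2}y}=\sum_{n=1}^\infty g_ny^{n-1},\qquad g_n=2^{\alpha(n-1)/2}d_n .
\end{equation}
This function is jointly continuous up to $y=0$, where it equals $\alpha-1$. For $y>0$ it has the sign of $\Phi(\alpha,y)$, and the sign opposite to that of $(H_R^\alpha)''$ at $\lambda=\sqrt2\,y^{1/\alpha}$. By \eqref{first} and Lemma~\ref{tail}, for $3\le\alpha\le7.3$ and $y>0$,
\begin{equation}\label{Q}
G(\alpha,y)>Q(\alpha,y):=\alpha-1-f_2(\alpha)y+\tfrac34(\alpha-3)y^2,
\end{equation}
where $f_2(\alpha)=2^{\alpha/2}-(4\alpha-2)2^{-\alpha/2}$. The function $f_2$ is convex for $\alpha\ge3$. Indeed, with $\ell=\frac12\log2$,
\[
f_2''(\alpha)=\ell\,2^{-\alpha/2}\bigl(\ell(2^\alpha-4\alpha+2)+8\bigr),\qquad 2^\alpha-4\alpha+2\ge-2 .
\]
Note also that $f_2(3)<0$, $f_2(6)=5.25$ and $f_2(7.3)<10.39$.

Let $3\le\alpha\le6$. Then $f_2(\alpha)<\sqrt{3(\alpha-1)(\alpha-3)}$, because this holds at both endpoints and the right-hand side is concave. Hence $Q>0$, and so $G>0$, for all $y>0$.

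Let $6\le\alpha\le7.3$. The function $Q(\alpha,5/2)$ is concave in $\alpha$, exceeds $5$ at $\alpha=6$ and exceeds $0.4$ at $\alpha=7.3$. Besides, $Q(\alpha,y)/y$ increases for $y\ge5/2$, since there $\frac34(\alpha-3)y^2>\alpha-1$. Therefore
\begin{equation}\label{far}
G(\alpha,y)>0\qquad\text{for }6\le\alpha\le7.3,\ y\ge5/2 .
\end{equation}

It remains to treat $\alpha\ge6$ and $y\le5/2$. The continuous function $\min_{0\le y\le5/2}G(\alpha,y)$ is positive at $\alpha=7.28$ and negative at $\alpha=7.29$, by Lemma~\ref{num}. So it vanishes at some $\alpha_*\in(7.28,7.29)$. Thus $G(\alpha_*,\cdot)\ge0$ on $[0,5/2]$, and $G(\alpha_*,y_*)=0$ for some $y_*\in(0,5/2]$.

If $6\le\alpha<\alpha_*$, then Lemma~\ref{mono} and \eqref{far} give $G(\alpha,y)>0$ for all $y>0$. If $\alpha=\alpha_*$, then $G(\alpha_*,\cdot)$ is non-negative on $(0,+\infty)$, analytic and not identically zero. Its zeros are therefore isolated, and $H_R^{\alpha_*}$ is strictly concave. This proves 1).

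If $\alpha>\alpha_*$, then Lemma~\ref{mono} gives $G(\alpha,y_*)<0$. By \eqref{Q}, $y_*>(\alpha_*-1)/10.39>1/2$. Hence $1<2^{\alpha/2}y_*<2^\alpha$, and the corresponding $\lambda$ lies in $(1,2)$. This proves 2).
\end{proof}

\begin{remark}
For $1<\alpha\le\alpha_*$ the function $\psi(\alpha,\cdot)$ is strictly log-convex, so Tsallis entropy $H_T^\alpha$ is strictly concave as well. We do not determine the exact range of concavity of $H_T^\alpha$.
\end{remark}

\section{By-product inequalities}

The variance of the distribution \eqref{cmp} is asymptotic to its mean divided by $\alpha$ as $z\to\infty$, see \cite{dg}. Theorem~\ref{main} shows when this approximation is a bound valid for all $z$.

\begin{lemma}\label{disp}
If $0<\alpha<1$, then $\alpha\Var\eta<\E\eta$ for all $z>0$. If $\alpha>1$, then
\begin{equation}\label{var}
\alpha\Var\eta\ge\E\eta
\end{equation}
holds for all $z>0$ if and only if $\alpha\le\alpha_*$. The ratio
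\[
\rho(\lambda)=\sum_{k=1}^\infty\frac{k\lambda^{\alpha k-1}}{(k!)^\alpha}\bigg/\sum_{k=0}^\infty\frac{\lambda^{\alpha k}}{(k!)^\alpha}
\]
strictly decreases on $(0,+\infty)$ for $0<\alpha<1$, strictly increases for $1<\alpha\le\alpha_*$, and is not monotone for $\alpha>\alpha_*$.
\end{lemma}

\begin{proof}
We have $\rho=\E\eta/\lambda$ and $\rho'=(\alpha\Var\eta-\E\eta)/\lambda^2$. Apply \eqref{der} and Theorem~\ref{main}. For the last assertion note also that $\rho'>0$ near $0$, because $d_1>0$.
\end{proof}

This supplements \cite[Lemma~2]{bmmr}, which states that $\rho\ge1$ for $\alpha<1$ and $\rho\le1$ for $\alpha>1$. Our second consequence concerns an inequality which, for Shannon entropy and general independent summands, goes back to Kaimanovich and Vershik \cite{kv}. Write $H_R^\alpha[\xi]$ for R\'enyi entropy of the distribution of $\xi$.

\begin{lemma}
Let $\alpha>0$. The inequality
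\[
H_R^\alpha[\xi_1+\xi_2+\xi_3]+H_R^\alpha[\xi_2]\le H_R^\alpha[\xi_1+\xi_2]+H_R^\alpha[\xi_2+\xi_3]
\]
holds for all independent Poisson variables $\xi_1,\xi_2,\xi_3$ if and only if $\alpha\le\alpha_*$.
\end{lemma}

\begin{proof}
Intensities add, so the inequality says that $H_R^\alpha(\lambda+\mu)-H_R^\alpha(\lambda)$ is non-increasing in $\lambda$ for each $\mu>0$. For a continuous function this is equivalent to concavity.
\end{proof}

\begin{remark}
Inequality \eqref{var} cannot be proved in its whole range by looking at the signs of the $d_n$ alone. The coefficient $d_2$ becomes negative at the root $3.659\ldots$ of $2^\alpha=4\alpha-2$. The same number appears in \cite{hj} as a conjectured threshold for Tsallis entropy of Bernoulli sums.
\end{remark}

\section{Numerical support of results}

This section is an illustration and is not used in the proofs. Table~\ref{tab} lists values of $\alpha\Var\eta-\E\eta$. By \eqref{der}, a positive entry means that the second derivative of the entropy is negative.

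\begin{table}[htbp]
\centering
\begin{tabular}{c|rrrr}
 & $\lambda=1$ & $\lambda=1.5$ & $\lambda=2$ & $\lambda=2.5$\\ \hline
$\alpha=4$ & $0.70$ & $0.41$ & $0.41$ & $0.41$\\
$\alpha=7$ & $1.30$ & $0.06$ & $0.66$ & $0.40$\\
$\alpha=8$ & $1.53$ & $-0.09$ & $0.81$ & $0.33$
\end{tabular}
\caption{Values of $\alpha\Var\eta-\E\eta$, rounded to two decimals.}\label{tab}
\end{table}

The oscillation in $\lambda$ grows with $\alpha$. It reflects the limit of $H_R^\alpha$ as $\alpha\to\infty$, which equals $\lambda-k\log\lambda+\log k!$ on $[k,k+1]$ and is strictly convex there for $k\ge1$. Linear interpolation of the data in Lemma~\ref{num} suggests that $\alpha_*\approx7.288$ and that concavity is first lost near $\lambda=1.45$.

\appendix

\section{Appendix}

The first lemma is proved by a standard argument for ratios of gamma functions; see \cite{bck} for general results of this type.

\begin{alemma}\label{gamma}
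For $\alpha>1$ there is a random variable $U\in(0,1]$ such that
\[
\E U^s=\frac{\Gamma(1+s)}{\alpha^s\,\Gamma(1+s/\alpha)^\alpha},\qquad s\ge0 .
\]
\end{alemma}

\begin{proof}
The function $\kappa(t)=\frac1{e^t-1}-\frac\alpha{e^{\alpha t}-1}$ is positive for $t>0$. It has the primitive $\log\frac{1-e^{-t}}{1-e^{-\alpha t}}$, so $\int_0^\infty\kappa(t)\,dt=\log\alpha$. With Euler's constant $\gamma$, Malmst\'en's formula reads
\[
\log\Gamma(1+s)=-\gamma s+\int_0^\infty\frac{e^{-st}-1+st}{t(e^t-1)}\,dt .
\]
Hence the logarithm of the required ratio equals $-\int_0^\infty(1-e^{-st})\kappa(t)t^{-1}dt$. Take $U=e^{-\zeta}$, where $\zeta\ge0$ is infinitely divisible with zero drift and L\'evy density $\kappa(t)/t$.
\end{proof}

The next statement is the classical representation of the Mittag-Leffler function. It is obtained by inverting the Laplace transform $s^{\alpha-1}/(s^\alpha-1)$; see \cite{simon} and the references there for its use in questions of complete monotonicity.

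\begin{alemma}\label{ml}
For $1<\alpha<2$ and $x\ge0$,
\[
\sum_{k=0}^\infty\frac{x^{\alpha k}}{\Gamma(1+\alpha k)}=\frac{e^x}\alpha+\frac{|\sin\pi\alpha|}\pi\int_0^\infty\frac{e^{-xr}\,r^{\alpha-1}\,dr}{r^{2\alpha}-2r^\alpha\cos\pi\alpha+1}.
\]
For $\alpha=2$ the sum equals $\cosh x$. In both cases its product with $e^{-x}$ is completely monotone.
\end{alemma}

\begin{alemma}[Chebyshev's inequality, \cite{hlp}]\label{cheb}
Let $w$ and $r$ be non-negative functions on a finite subset of $\mathbb R$, with $\sum_xr(x)w(x)>0$. If $r(x)$ is a non-increasing function of $|x|$, then
\[
\frac{\sum_xx^2r(x)w(x)}{\sum_xr(x)w(x)}\le\frac{\sum_xx^2w(x)}{\sum_xw(x)} .
\]
\end{alemma}

\begin{alemma}\label{num}
The function \eqref{G} satisfies $G(7.28,y)>0$ for $0\le y\le5/2$, and $G(7.29,\,1.23)<0$.
\end{alemma}

\begin{proof}
Formulas \eqref{first} give the following values, with errors less than $10^{-5}$:
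\[
\begin{array}{c|ccccc}
\alpha&g_1&g_2&g_3&g_4&g_5\\ \hline
7.28&6.28&-10.29123&4.30102&-0.05513&0.00090\\
7.29&6.29&-10.33884&4.31082&-0.05520&0.00089
\end{array}
\]

Let $\alpha=7.28$ and $0\le y\le2.5$. By Lemma~\ref{tail}, the terms with $n\ge5$ have a non-negative sum. The inequality $(y-1.2)^2(y-2.5)\le0$ gives $y^3\le4.9y^2-7.44y+3.6$. Hence
\[
G(7.28,y)\ge6.28-10.2913y+4.301y^2-0.0552y^3\ge6.08-9.89y+4.03y^2 .
\]
The last polynomial is positive, because $9.89^2<98<4\cdot6.08\cdot4.03$.

Let $\alpha=7.29$ and $y=1.23$, so that $z=2^{\alpha/2}y<16$. The first five terms of \eqref{G} sum to less than $-0.005$. For $n\ge6$ we have $\binom nj\le\frac5{16}2^n$ and $\sum_j\binom nj(2j-n)^2=n2^n$. So \eqref{dn} gives
\[
g_ny^{n-1}=d_nz^{n-1}\le\frac{8\alpha n}5\Bigl(\frac{5\cdot2^n}{16\,n!}\Bigr)^\alpha16^{n-1}=:t_n .
\]
Here $t_6<70\cdot36^{-7}\cdot16^5<0.001$ and $t_{n+1}/t_n\le\frac76\cdot(2/7)^7\cdot16<\frac12$. Therefore $G(7.29,\,1.23)<-0.005+0.002<0$.
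\end{proof}

\end{document}
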